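# MULTISECTION WITHOUT A TIMETABLE: NEAR-OPTIMAL ASYNCHRONOUS BISECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the search for a uniformly distributed root by any number of asynchronous cores that report the sign of a function. Completion times follow an arbitrary *timetable*: they may depend on the core and the starting time, provided that starting later never means finishing earlier. For exact signs we find the optimal policy when the timetable is known. We then show that querying uniformly random points, with no knowledge of the timetable, earns at least 72% of the optimal number of bits and loses at most one bit per sequential round. As the number of cores grows, no online policy can guarantee a smaller loss per round in expected interval length. When signs are flipped independently with a known probability, posterior sampling is optimal up to absolute constants. Finally, for independent evaluation times with any common distribution, and with restarts allowed, we determine the optimal convergence rate up to absolute constants.

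## 1 INTRODUCTION

Bisection gains one bit about the location of a root from each function evaluation. On a parallel machine it is much less clear what an evaluation is worth. Cores run at different speeds, slow down when shared, and sometimes fail. A query that is well placed if it returns first may be useless if it returns second. It therefore appears that a good parallel policy must be built on a good model of when the cores will finish. We show that, to a large extent, no such model is needed.

Pallone, Frazier, and Henderson (2014) called this problem *multisection* and studied two timing models by dynamic programming. With equal deterministic times, equally spaced queries are optimal. With exponential times, they proved a golden-section rule optimal for two cores and a risk-neutral reward. When cores may share a point, they showed, subject to a conjecture on the Bellman equation, that all should query the midpoint. These prescriptions point in opposite directions, and their speedups are logarithmic and linear in the number of cores. They leave open how much parallelism can achieve under other timing, and whether one policy can serve in all cases.

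We answer both questions for every timetable. Let $M$ be the number of steps that sequential bisection could complete by the deadline if each query went to the core that would return it soonest. We call these steps *rounds*. Our main findings are as follows.

1. With exact signs, the best policy that knows the timetable ends with an interval of length exactly $1/N$, where $N$ is given by a linear recursion (Theorem 3).
2. Let each free core query a uniformly random point of the current interval. With exact signs, the final interval has expected length at most $2^M/N$, and the expected number of bits gained is at least $0.72\log_2N$ (Theorem 5). So if the optimal speedup is $S=(\log_2N)/M$, this policy has speedup at least $\max\{0.72S,\,S-1\}$. The base 2 cannot be lowered, uniformly in the number of cores, by any policy ignorant of the timetable (Theorem 6).
3. If signs are flipped independently with a known probability $\varepsilon<1/2$, a posterior-sampling policy is optimal up to constants that do not depend on the timetable, the number of cores, or $\varepsilon$. With a suitable batch size it comes arbitrarily close to optimal when the speedup is large (Corollary 12).
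4. For $n$ cores with iid evaluation times of any distribution $F$, and with restarts allowed, the optimal exponential rate of convergence is within absolute constant factors of
$$\sup_{t>0}\ t^{-1}\log\big(1+(1-2\varepsilon)^2nF(t)\big)$$
(Theorem 13).

Asynchronous root finding goes back at least to Kung (1976), who describes a two-process search based on a Fibonacci rule. Eriksen and Staunstrup (1983) analyze synchronous and asynchronous algorithms. Ambainis, Bloch, and Schweizer (2002) and Cicalese and Vaccaro (2000) solve search problems with a fixed delay through recursions of Fibonacci type, and Theorem 3 is in that tradition. Bouthat, Luneau, and Petitclerc (2026) compute convergence rates for random cuts made singly or in synchronous batches.

For noisy signs, probabilistic bisection is due to Horstein (1963) and was analyzed by Waeber, Frazier, and Henderson (2013). Ben-Or and Hassidim (2008) treat synchronous batches that return one noisy answer per batch. Posterior sampling is due to Thompson (1933), and Kandasamy et al. (2017) advocate it for asynchronous Bayesian optimization. For stochastic gradient methods, Tyurin (2024) obtains optimality up to constants under arbitrary speeds, using batches filled by whichever workers finish first (Tyurin and Richtárik 2023). We borrow that batching device. We know of no earlier comparison of this kind for root finding.

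We keep three assumptions of Pallone, Frazier, and Henderson (2014): the prior is uniform, only signs are used, and communication and cancellation are instantaneous. Evaluation times that depend on the query point are covered only through an upper bound on those times (Corollary 7). The constants in our results on noise are far from optimized.

Section 2 sets up the model, and Section 3 solves the problem with a known timetable. Section 4 analyzes random queries with exact signs. Section 5 treats noisy signs, and Section 6 treats iid evaluation times.

## 2 PROBLEM SPECIFICATION

The root is $X^*\sim\mathrm{Unif}(0,1)$. There are $n$ cores and a horizon $T$. A *job* at a point $x$ occupies one core, and on completion answers whether $X^*<x$. Each answer is wrong with known probability $\varepsilon\in[0,1/2)$, independently of everything else. We put $\delta=1-2\varepsilon$. Logarithms are natural.

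A *timetable* is a family of nondecreasing maps $D_1,\dots,D_n:[0,\infty]\to(0,\infty]$ with $D_i(s)>s$ for finite $s$. A job started on core $i$ at time $s$ finishes at time $D_i(s)$ unless it is cancelled. Let $\tau_0=0$ and $\tau_{j+1}=\min_iD_i(\tau_j)$. We assume that $\tau_j\to\infty$, and define the number of rounds as
$$M=\max\{j:\tau_j\le T\}.$$
By monotonicity, at most $M$ jobs can be completed one after another by time $T$. In particular there are at most $nM$ answers.

A policy may cancel and start jobs at any time, leave cores idle, stack several cores on one point, and use an independent random seed. Simultaneous completions are reported one at a time in order of core index, and the policy may act between reports. A *clairvoyant* policy knows the timetable. An *online* policy learns about it only by observing completions.

The error of a policy and its expected *gain* are
$$L_T=4\min_a\mathbb E\big[\,|X^*-a|\ \big|\ \text{history at time }T\big],\qquad G=\mathbb E\log(1/L_T).$$
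Let $G^*$ be the supremum of $G$ over clairvoyant policies. When $\varepsilon=0$, the answers confine the root to an open interval $I_t$ on which it is uniform, and $L_T=|I_T|$. A job whose point is outside $I_t$ is then called *redundant*.

### 2.1 Cores with Variable Speeds

Suppose that each job needs one unit of work and core $i$ has a locally integrable speed $\sigma_i(t)\ge0$, as in Tyurin (2024). Then $D_i(s)=\inf\{t:\int_s^t\sigma_i\ge1\}$ is a timetable. This covers unequal cores, correlated slowdowns, outages and permanent failures.

### 2.2 Random Evaluation Times

Suppose that evaluation times are iid with a distribution $F$ on $(0,\infty)$ whose hazard rate $h$ is nondecreasing. We set $h=\infty$ beyond the right endpoint of the support, where an atom is allowed. Deterministic, exponential, shifted exponential and Erlang times are examples.

Let $\Pi_1,\dots,\Pi_n$ be independent unit-rate Poisson processes on $(0,\infty)^2$, and put
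$$D_i(s)=\inf\{t>s:(t,y)\in\Pi_i\text{ for some }y\le h(t-s)\}.\tag{1}$$
Because $h$ is nondecreasing, and bounded near zero, this is almost surely a timetable. A running job of age $a$ finishes at rate $h(a)$, independently across cores. An online policy therefore experiences exactly iid evaluation times with law $F$. Results that hold for every timetable apply to this model by conditioning on the $\Pi_i$.

## 3 OPTIMAL POLICY STRUCTURE FOR A KNOWN TIMETABLE

### 3.1 A Linear Recursion

Fix a weight $\eta>0$, and let $D_i^k$ be the $k$th iterate of $D_i$. Set $N_\eta(s)=0$ for $s>T$, and for $s\le T$ set
$$N_\eta(s)=1+\eta\sum_{i=1}^nv_i(s),\qquad\text{where}\quad v_i(s)=\sum_{k\ge1}N_\eta\big(D_i^k(s)\big).\tag{2}$$
The recursion has depth at most $M$. By induction, $N_\eta(s)$ and $v_i(s)$ are nonincreasing in $s$, and $N_\eta(s)$ is a polynomial in $\eta$ of degree at most $M$ with nonnegative coefficients. We write $N_\eta=N_\eta(0)$ and $N=N_1$.

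**Lemma 1** (a) If the cores, working without interruption from time $s$, finish a total of $k$ jobs by time $t\in[s,T]$, then $N_\eta(s)\ge(1+\eta k)N_\eta(t)$.

(b) For $c\ge1$, we have $N_{c\eta}\le c^MN_\eta$ and $N_{c\eta}\le N_\eta^{\,c+1}$.

*Proof.* If core $i$ finishes $k_i$ of the jobs, then monotonicity gives $v_i(s)\ge k_iN_\eta(t)+v_i(t)$. Summing over $i$ proves (a).

The first bound in (b) follows from the degree. We prove the second for all starting times $s$, by induction on the depth of the recursion. List the times $D_i^j(s)\le T$, with multiplicity, as $d_1\le\dots\le d_k$. By (a), $N_\eta(d_j)\le N_\eta(s)/(1+\eta j)$ and $N_\eta(s)\ge1+\eta k$. Hence
$$N_{c\eta}(s)\le1+c\eta\sum_{j=1}^kN_\eta(d_j)^{c+1}\le N_\eta(s)^{c+1}\left[(1+\eta k)^{-c}+\int_0^k\frac{c\eta\,dx}{(1+\eta x)^{c+1}}\right],$$
and the bracket equals 1. □

### 3.2 Head Starts

At a time $t\le T$, let $s_i$ be the starting time of the job on core $i$, with $s_i=t$ for an idle core. Define the *head start* of core $i$ and the *potential* by
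$$w_i=\frac{v_i(s_i)-v_i(t)}{N_\eta(t)},\qquad V=1+\eta\sum_iv_i(s_i)=N_\eta(t)\Big(1+\eta\sum_iw_i\Big).\tag{3}$$
The potential starts at $N_\eta$. It is constant while the same jobs keep running, and it equals 1 when no running job can finish by time $T$.

**Lemma 2** We have $0\le w_i\le1$. A job that starts at time $t$ has $w_i=0$, and a job that finishes at time $t$ has $w_i=1$.

*Proof.* Since $s_i\le t\le D_i(s_i)$,
$$v_i(t)\le v_i(s_i)=N_\eta(D_i(s_i))+v_i(D_i(s_i))\le N_\eta(t)+v_i(t).$$
The first inequality is an equality if $s_i=t$, and the second if $D_i(s_i)=t$. □

### 3.3 The Sweep Policy

**Theorem 3** Let $\varepsilon=0$. Every deterministic policy has at most $N$ possible histories up to time $T$. Consequently every policy satisfies
$$\mathbb E|I_T|\ge1/N,\qquad G\le\log N,\qquad\mathbb E|I_T|^{-r}\le N^r\quad(0<r\le1).$$
There is a clairvoyant policy with $|I_T|=1/N$ that never stacks cores and cancels only redundant jobs. In particular, $G^*=\log N$.

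*Proof.* Take $\eta=1$, and count a core with a redundant job as idle. We show by backward induction over the answers that the number of possible continuations of a history is at most $V$. If no further nonredundant job finishes by time $T$, there is one continuation, and $V\ge1$.

Otherwise, let core $j$ be the next to finish such a job, at time $t$. The run up to that moment is the same for all roots in the current interval, and $V$ does not increase during it. By Lemma 2, just before the answer,
$$V=N_1(t)\Big(2+\sum_{i\ne j}w_i\Big).$$
Each of the two possible answers leaves potential $N_1(t)(1+\sum w_i)$, where the sum runs over the jobs that remain nonredundant. No job remains nonredundant under both answers. The two potentials therefore sum to at most $V$, which completes the induction.

Given the seed, the final intervals thus partition $(0,1)$ into at most $N$ pieces, each of which occurs with probability equal to its length. Jensen's inequality gives the three bounds.

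For attainment, divide $(0,1)$ into $N$ equal cells. Suppose that at time $s$ all cores are free and the interval consists of $N_1(s)$ cells. Let $d_1\le\dots\le d_k$ be the finishing times, in reporting order, of the jobs that the cores would complete by time $T$ if never interrupted. Place the $j$th of these jobs $N_1(d_1)+\dots+N_1(d_j)$ cells from the left end. By (2), exactly one cell remains on the right. Place any job that cannot finish by time $T$ at its own point inside that cell.

While the answers say that the root is to the right, no running job becomes redundant. If they all say so, the root is in the last cell. If the $j$th answer is the first to say otherwise, the interval has $N_1(d_j)$ cells and every running job is redundant. We then repeat the construction from time $d_j$. □

With equal deterministic times, $N=(n+1)^M$. With exponential times, (1) makes $D_i(s)$ the next point of a Poisson process, and $N=2^B$, where $B$ counts the points of all $n$ processes in $[0,T]$. Stacking at the midpoint attains this value. This proves the stacking theorem of Pallone, Frazier, and Henderson (2014) without their conjecture.

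## 4 ONE POLICY FOR ALL TIMETABLES

### 4.1 Sampling Policies

For $\varepsilon=0$, the *Uniform Policy* gives each free core an independent uniform point of the current interval. It cancels a job exactly when the job becomes redundant.

This is a special case of the *Sampling Policy* with batch size $m$, which is defined for every $\varepsilon$. Answers are grouped, in order of arrival, into batches of $m$. Let $g_b$ be the posterior density of the root given the first $b$ batches.

- A free core draws its point from the most recent $g_b$.
- When batch $b+1$ is complete, let $\ell$ be its likelihood function, so that $g_{b+1}\propto\ell g_b$. Keep each running job independently with probability $\ell(x)/\max\ell$, where $x$ is its point and the maximum is over the support of $g_b$. Cancel the other jobs.

We call the second step an *update*. With $\varepsilon=0$ and $m=1$ we recover the Uniform Policy.

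Fix the timetable. Let $\mathcal F_b$ record the points and answers of the first $b$ batches, and which cores kept their jobs at the first $b$ updates. It does not record the points of running jobs.

**Lemma 4** All starting and finishing times up to update $b+1$ are determined by $\mathcal F_b$. Given $\mathcal F_b$, the root, the points of the running jobs, and the points drawn before the next update are iid with density $g_b$. Given also batch $b+1$, the jobs running at that update are kept independently with probability
$$p=\frac{\int\ell g_b}{\max\ell}.$$

*Proof.* No job is cancelled between updates, which gives the first claim. The second holds for $b=0$. If it holds for $b$, the jobs that form the next batch are selected independently of their points. Revealing that batch gives the root density $g_{b+1}$, and leaves the other points iid with density $g_b$ and independent of the root. The update is rejection sampling. Each job is kept with probability $p$, and conditionally on being kept its point has density $g_{b+1}$. Newly drawn points have that density too. □

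### 4.2 At Most One Bit per Round

**Theorem 5** Let $\varepsilon=0$. For every number of cores, timetable and horizon, the Uniform Policy satisfies
$$\mathbb E|I_T|\le\frac1{N_{1/2}}\le\frac{2^M}N\qquad\text{and}\qquad G\ge\frac{G^*}{2\log2}\ge0.72\,G^*.$$
In particular, $G\ge G^*-M\log2$.

*Proof.* Condition on $\mathcal F_b$, and suppose that the next answer arrives by time $T$. It multiplies the length of the interval by the factor $p$ of Lemma 4. Since the root and the query are independent and uniform, $p$ has density $2p$ on $(0,1)$.

Let $H$ be the total head start of the other cores at that moment, and let $Z$ be the total head start of those that keep their jobs. Then $H$ is determined by $\mathcal F_b$. By (3) and Lemma 2, the potential changes from $V$ to $V'$, where
$$\frac V{V'}=\frac{1+\eta+\eta H}{1+\eta Z}.\tag{4}$$
The map $y\mapsto y^w$ is concave for $w\in[0,1]$. So for $z\in(0,1]$,
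$$\mathbb E[z^Z\mid p]=\prod_i(1-p+pz^{w_i})\le(1-p+pz)^H,\tag{5}$$
where the product is over the other cores. For $k\in\{1,2\}$, write $1/(k+Z)=\int_0^1z^{k-1+Z}dz$ and substitute $y=1-p+pz$. This gives
$$\begin{aligned}\mathbb E\frac{p^{k-1}}{k+Z}&\le\int_0^1\!\!\int_0^12p\,(pz)^{k-1}(1-p+pz)^H\,dz\,dp\\&=2\int_0^1y^H\int_{1-y}^1(y-1+p)^{k-1}dp\,dy=\frac2{k(H+k+1)}.\end{aligned}\tag{6}$$

First take $\eta=1/2$ and $k=2$. Then $V/V'=(3+H)/(2+Z)$, and (6) says that $\mathbb E[pV/V']\le1$. Thus $|I_t|/V$ is a supermartingale along the answers. It starts at $1/N_{1/2}$ and ends at $|I_T|$, so $\mathbb E|I_T|\le1/N_{1/2}$. Lemma 1(b) gives $N\le2^MN_{1/2}$, and Jensen's inequality then gives $G\ge G^*-M\log2$.

Next take $\eta=1$ and $k=1$. Now (6) says that $\mathbb E[V/V']\le2$, so each answer lowers $\log V$ by at most $\log2$ in conditional expectation. If $B$ is the number of answers by time $T$, it follows that $\log N\le(\log2)\,\mathbb EB$. Since $\mathbb E\log(1/p)=1/2$, we also have $G=\mathbb EB/2$. □

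The policy never stacks cores or interrupts a nonredundant job, so it obeys the stricter rules of Pallone, Frazier, and Henderson (2014). The benchmark is free of these rules. For $n=1$ the ratio $1/(2\log2)$ is attained, so it is exact for this policy. We do not claim that it is the best ratio among online policies.

### 4.3 The Last Bit Cannot Be Saved

The bound $2^M/N$, on the other hand, has the best possible base.

**Theorem 6** Let $\varepsilon=0$ and $n\ge25$, and let $T$ be a positive integer. For every online policy there is a timetable with $M\le T$ on which
$$\mathbb E|I_T|\ge\frac{(2-5/\sqrt n)^T}N.$$

*Proof.* In each slot $[j-1,j]$, let each core be *up* independently with probability $q$. Let $D_i(s)$ be the end of the first slot that begins at or after $s$ and in which core $i$ is up. This is a timetable with $M\le T$. If $B_j$ cores are up in slot $j$, Lemma 1(a) gives
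$$N_\eta\ge\prod_{j=1}^T(1+\eta B_j).\tag{7}$$
Since $\mathbb E[1/(1+B_j)]\le1/(nq)$, we get $\mathbb E[1/N]\le(nq)^{-T}$.

An answer at time $j$ can come only from a core that is up in slot $j$, and only at the point that it held at time $j-1$. The $n$ points held at that time cut $I_{j-1}$ into gaps of relative lengths $y=(y_0,\dots,y_n)$, where idle or redundant cores are placed at an endpoint. Given the past, the root is uniform on $I_{j-1}$, and gaps $a$ and $b$ are separated by no up core with probability $A_{ab}=(1-q)^{|a-b|}$. Hence
$$\mathbb E\big[|I_j|\ \big|\ \text{past}\big]\ge|I_{j-1}|\,y^\top Ay.$$

The matrix $A$ is positive semidefinite, because it is an average of indicator matrices of equivalence relations. For $u=(1,q,\dots,q,1)$, summing geometric series gives $Au=(2-q)\mathbf 1$. By the Cauchy–Schwarz inequality,
$$y^\top Ay\ge\frac{(y^\top Au)^2}{u^\top Au}=\frac{2-q}{2+(n-1)q}\ge\frac{2-q}{2+nq}.$$
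Averaging over the timetable, we obtain $\mathbb E|I_T|\ge c^T\,\mathbb E[1/N]$ with $c=(2-q)nq/(2+nq)$. Some timetable therefore has $\mathbb E|I_T|\ge c^T/N$. For $q=n^{-1/2}$ we have $c=(2-q)/(1+2q)\ge2-5q$. □

### 4.4 Evaluation Times That Depend on the Point

**Corollary 7** Let $\varepsilon=0$. Suppose only that a job started on core $i$ at time $s$ finishes *no later than* $D_i(s)$, and that finitely many jobs finish by time $T$. The actual finishing time may depend on the point, the root and the past. Then the Uniform Policy still satisfies $\mathbb E|I_T|\le2^M/N$ and $\mathbb E\log(1/|I_T|)\ge(\log N)/(2\log2)$.

*Proof.* Give each core an infinite list of iid uniform points of $(0,1)$, and let it always work on the first entry that lies in the current interval. This implements the Uniform Policy. Using the same lists and root, let $I_t'$ be the interval in a reference run whose jobs finish exactly according to $D$. It suffices to show that $I_t\subseteq I_t'$, which we do by induction over the answers of the reference run.

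Suppose that this run answers at the point $x$ at time $t=D_i(s)$, from a job started at time $s$. All entries before $x$ in list $i$ lie outside $I_s'$, and so outside $I_s$. Hence in the actual run either $x\notin I_s$, or core $i$ has been working on $x$ since some time $s'\le s$. In the second case that job finishes or becomes redundant by time $D_i(s')\le t$. In both cases $x\notin I_t$. □

The actual times may equal their upper bounds. By Theorem 3, no policy can therefore guarantee an expected length below $1/N$ under this assumption.

## 5 NEAR-OPTIMAL POLICIES FOR NOISY SIGNS

With noise, no job is ever certain to be useless, and counting histories gives a poor bound. We show that (2) still governs the problem, now with $\eta$ of order $\delta^2$.

### 5.1 A Bound for Clairvoyant Policies

The idea is to credit each running job with a Poisson number of answers whose mean is proportional to its head start. Let $\mu$ be a finite measure with finite support in $(0,1)$ and total mass $|\mu|$. The *experiment* $\mu$ returns a Poisson$(\mu\{x\})$ number of independent answers at each point $x$. Let $J_g(\mu)$ be the mutual information between this experiment and a root $X$ of density $g$. Write $\mathbf 1_x$ for a unit mass at $x$.

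**Lemma 8** Suppose that $\delta^2\le1/3$.

(a) $J_g(\mu)\le J_g(\mu+\nu)\le J_g(\mu)+\delta^2|\nu|$.

(b) The experiment $\mu$ together with one answer at $x$ carries information at most $J_g(\mu+3\cdot\mathbf 1_x)$.

(c) $J_g(a\mu)\le J_g(\mu)+\log a$ for $a\ge1$.

*Proof.* (a) Answers are independent given the root, so information is subadditive. One answer carries at most the relative entropy of Bernoulli$(\varepsilon)$ from Bernoulli$(1/2)$. This is at most their $\chi^2$-divergence, which is $\delta^2$.

(b) Given $P\sim\mathrm{Poisson}(3)$ answers at $x$, report a fair coin if $P=0$, the first answer if $P\in\{1,2\}$, and the majority of the first three otherwise. The bias of a report is the probability that it is right minus the probability that it is wrong. A majority of three has bias $(3\delta-\delta^3)/2\ge4\delta/3$. So our report has bias at least
$$\delta\big(1-\mathbb P(P=0)+\mathbb P(P\ge3)/3\big)\ge\delta.$$
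Adding independent noise turns it into one ordinary answer, and the data-processing inequality applies.

(c) Put $\Theta=\mu((0,X))$, which takes finitely many values. Let $\Xi_a$ be a Poisson process of rate $a$ on $\mathbb R$, in which each point $y$ carries a noisy answer to whether $\Theta<y$. The points in the interval from $\mu((0,x))$ to $\mu((0,x])$ supply the answers of experiment $a\mu$ at $x$. Points outside $[0,|\mu|]$ carry no information. So $J_g(a\mu)$ is the mutual information between $\Theta$ and $\Xi_a$. We realize $\Xi_1$ by independently thinning $\Xi_a$.

Write $\mathbb E_\theta$ for expectation when the change point is $\theta\in\mathbb R$. Since $\varepsilon>0$, the law of $\Xi_a$ under $\theta$ has a positive density $\Lambda_a(\theta)$ with respect to its law under $0$. Define
$$\bar\Lambda_a(\theta)=\frac{\Lambda_a(\theta)}{\int_{\mathbb R}\Lambda_a},\qquad R_a=\sum_\theta\mathbb P(\Theta=\theta)\bar\Lambda_a(\theta).$$
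Under $\mathbb E_0$, the function $\Lambda_a$ is constant between Poisson points. After $k$ points in either direction from $0$, its square root has mean $(1-\delta^2)^{k/2}$, independently of the gap lengths. Thus $\mathbb E_0(\int\Lambda_a)^{1/2}<\infty$. Also $\int\Lambda_a$ is at least the length of the gap containing $0$. Hence $\log\bar\Lambda_a(0)$ is integrable.

By translation and scaling, $\mathbb E\log\bar\Lambda_a(\Theta)=\log a+\mathbb E\log\bar\Lambda_1(\Theta)$. Since $J_g(a\mu)=\mathbb E\log(\bar\Lambda_a(\Theta)/R_a)$, we get
$$J_g(a\mu)-J_g(\mu)=\log a+\mathbb E\log(R_1/R_a).$$
The unconditional law of $\Xi_a$ has density $R_a\int\Lambda_a$, so
$$\mathbb E\frac{R_1}{R_a}=\mathbb E_0\Big[R_1\int\Lambda_a\Big]=\int\mathbb E_\theta R_1\,d\theta=\mathbb E_0\Big[R_1\int\Lambda_1\Big]=1.$$
Jensen's inequality completes the proof. □

**Theorem 9** For every timetable, every $\varepsilon\in[0,1/2)$ and every $\eta>0$,
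$$G^*\le(1+3\delta^2/\eta)\log N_\eta+1.$$

*Proof.* Put $A=1+3\delta^2/\eta$ and fix the seed of the policy. A density with mean absolute deviation $L/4$ about some point has differential entropy at most $\log(eL/2)$, the value for a Laplace density. So $G\le\mathcal I+1$, where $\mathcal I$ is the mutual information between the root and the history. We show that $\mathcal I\le A\log N_\eta$.

Suppose first that $\delta^2\ge1/3$. Noisy answers can be simulated from exact ones, so Theorem 3 gives $\mathcal I\le\log N_1$. If $\eta\ge1$, then $N_1\le N_\eta$. If $\eta<1$, Lemma 1(b) gives $N_1\le N_\eta^{1+1/\eta}\le N_\eta^A$.

Now let $\delta^2<1/3$. At time $t$, with posterior $g$ and jobs running at points $x_i$, define
$$\mu=3\sum_iw_i\mathbf 1_{x_i},\qquad\Phi=J_g(\mu)+A\log N_\eta(t).$$
We claim that at time zero, and just after any answer, the information still to be gained is at most $\Phi$. We use backward induction. The claim is clear if no more answers arrive. Otherwise, let the next one arrive at time $t'$. The actions of the policy until then are determined.

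*Waiting does not increase $\Phi$.* Put $a=N_\eta(t)/N_\eta(t')$ and $\Delta_i=(v_i(t)-v_i(t'))/N_\eta(t')$, so that $\sum_i\Delta_i=(a-1)/\eta$. At time $t'$, a job that has kept running has head start $aw_i+\Delta_i$. A newer job has head start at most $\Delta_i$. So the measure $\mu'$ just before the answer satisfies
$$\mu'\le a\mu+(a-1)\nu$$
for some $\nu$ with $|\nu|\le3/\eta$.

Let $\mu_r=r\mu+(r-1)\nu$ for $r\ge1$. Then $\mu_{cr}=c\mu_r+(c-1)\nu$ for $c\ge1$, and Lemma 8(a,c) gives
$$J_g(\mu_{cr})\le J_g(\mu_r)+\log c+(c-1)\,3\delta^2/\eta.$$
Apply this $k$ times with $c=a^{1/k}$ and let $k\to\infty$. The result is $J_g(\mu')\le J_g(\mu)+A\log a$. Meanwhile the second term of $\Phi$ falls by exactly $A\log a$.

*The answer is paid for by $\Phi$.* The finishing job, at a point $x$, has head start 1. So $\mu'=\mu''+3\cdot\mathbf 1_x$, where $\mu''$ is the measure just after the answer. Let $g'$ be the new posterior. By the chain rule and Lemma 8(b), the information in the answer plus $\mathbb EJ_{g'}(\mu'')$ is at most $J_g(\mu')$.

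These two steps prove the claim. At time zero $\mu=0$, so $\mathcal I\le A\log N_\eta$. □

### 5.2 The Effect of One Batch

By Lemma 4, every batch of the Sampling Policy has the same law on the quantile scale of the current posterior. This viewpoint is familiar from posterior matching (Shayevitz and Feder 2011). On that scale the root $U$ and the $m$ query points are iid uniform on $(0,1)$. Normalize the likelihood so that $\ell(U)=1$, and put
$$S=\int_0^1\ell,\qquad p=\frac S{\max\ell},\qquad\Gamma(u)=\frac1S\int_0^u\ell.$$
Then $\Gamma$ is the new posterior distribution function. The next estimates use the likelihood-ratio method of Ibragimov and Has'minskii (1981).

**Lemma 10** Let $K=m\delta^2\ge200$, $\alpha=1/(2\log K)$ and $\psi(u)=\min\{u,1-u\}^\alpha$. Then for all $u\in[0,1]$,
$$\mathbb E\log(1/p)\le\log K+6\qquad\text{and}\qquad\mathbb E\psi(\Gamma(u))\le\frac{31\log K}K\,\psi(u).$$

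*Proof.* Note that $\alpha\le1/4$ and $\alpha K\ge1$. If a nonnegative variable $Y$ has $\mathbb P(Y>z)\le b/z$ for all $z>0$, then
$$\mathbb E\log Y\le\log b+1,\qquad\mathbb EY^{2\alpha}\le2b^{2\alpha}.\tag{8}$$

Condition on $U$. Each query between $U$ and $y$ contributes an independent factor to $\ell(y)$. This factor has mean at most 1, and its square root has mean $\rho=\sqrt{1-\delta^2}$. With $d=|y-U|$, it follows that $\mathbb E\sqrt{\ell(y)}=(1-d(1-\rho))^m$. Since $\delta^2/2\le1-\rho\le\delta^2$,
$$1-Kd\le\mathbb E\sqrt{\ell(y)}\le e^{-Kd/2},\qquad\mathbb E\big(1-\sqrt{\ell(y)}\big)^2\le2Kd.\tag{9}$$

For $z\ge8$, choose a subinterval of $[0,1]$ of length $4/z$ with $U$ as an endpoint. By (9), the average of $(1-\sqrt\ell)^2$ over it has mean at most $4K/z$. When this average is at most $1/4$, the triangle inequality shows that the average of $\ell$ is at least $1/4$, so $S\ge1/z$. Markov's inequality gives
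$$\mathbb P(1/S>z)\le16K/z,\tag{10}$$
and this is trivial for $z<8$.

Given the query points, $\ell$ is a nonnegative supermartingale as we move away from $U$ in either direction. The maximal inequality gives $\mathbb P(\max\ell>z)\le2/z$. By (8) and (10), $\mathbb E\log(1/p)\le\log(32K)+2\le\log K+6$.

For the second bound, assume by symmetry that $0<u\le1/2$. Let $\ell^*$ be the supremum of $\ell$ on the side of $u$ that does not contain $U$. The maximal inequality started at $u$, followed by (8), Jensen's inequality and (9), gives
$$\mathbb E(\ell^*)^{2\alpha}\le2\,\mathbb E\ell(u)^{2\alpha}\le2e^{-2\alpha K|u-U|}.$$
By (8), (10) and the Cauchy–Schwarz inequality,
$$\mathbb E[(\ell^*/S)^\alpha\mid U]\le2(16K)^\alpha e^{-\alpha K|u-U|}.$$
If $U>u$, then $\Gamma(u)\le u\ell^*/S$. If $U<u$, then $1-\Gamma(u)\le\ell^*/S$. Integrating over $U$, we find
$$\mathbb E\psi(\Gamma(u))\le2(16K)^\alpha\left[\frac{u^\alpha}{\alpha K}+\min\Big\{u,\frac1{\alpha K}\Big\}\right]\le4(16K)^\alpha(\alpha K)^{\alpha-1}u^\alpha.$$
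The coefficient of $u^\alpha$ equals $8e(16\alpha)^\alpha(\log K)/K$. Finally $(16\alpha)^\alpha\le\sqrt2$ and $8e\sqrt2<31$. □

### 5.3 Matching the Bound

**Theorem 11** Let $K=m\delta^2\ge200$. For every timetable, the Sampling Policy with batch size $m$ has
$$G\ge c(K)\log N_{1/m}-3,\qquad\text{where}\quad c(K)=\frac{\log\big(K/(31\log K)\big)}{\log K+7}\in(0,1).$$

*Proof.* Let $B$ be the number of batches completed by time $T$. It is bounded, and $\{B>b\}\in\mathcal F_b$ by Lemma 4. We first bound $\mathbb EB$ from below, using the potential with $\eta=1/m$.

By Lemma 2, freeing a core that has just answered lowers $\log V$ by at most $\log(1+1/m)\le1/m$. There are fewer than $m(B+1)$ answers, so these decreases total at most $B+1$.

The cancellations at an update divide $V$ by $(1+\eta H)/(1+\eta Z)$, with $H$ and $Z$ as in Theorem 5. Applying (5) to the weights $\eta w_i\in[0,1]$ gives
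$$\mathbb E\Big[\frac1{1+\eta Z}\ \Big|\ p\Big]\le\int_0^1(1-p+pz)^{\eta H}dz\le\frac1{p(1+\eta H)}.$$
So the cancellations lower $\log V$ by at most $\mathbb E\log(1/p)\le\log K+6$ in conditional expectation. Since $V$ falls from $N_{1/m}$ to 1,
$$\log N_{1/m}\le1+(\log K+7)\,\mathbb EB.\tag{11}$$

Let $Q_b$ be the distribution function of $g_b$, and put $Y_b=\int_0^1\psi(Q_b(x))\,dx$. We have $Q_{b+1}=\Gamma\circ Q_b$, with $\Gamma$ independent of $\mathcal F_b$. Lemma 10 gives $\mathbb E[Y_{b+1}\mid\mathcal F_b]\le31K^{-1}(\log K)\,Y_b$ on $\{B>b\}$. As $Y_0\le1$, Jensen's inequality yields
$$\mathbb E\log(1/Y_B)\ge\log\big(K/(31\log K)\big)\,\mathbb EB.\tag{12}$$
Given $\mathcal F_B$, the median of $g_B$ has mean absolute error $\int\min\{Q_B,1-Q_B\}\le Y_B$. Hence $\mathbb E[L_T\mid\mathcal F_B]\le4Y_B$, and $G\ge\mathbb E\log(1/Y_B)-\log4$. Combining this with (11) and (12) proves the theorem. □

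**Corollary 12** For each $\gamma\in(0,1)$ there are constants $K_0$ and $C$, depending only on $\gamma$, with the following property. For every number of cores, timetable, horizon and $\varepsilon\in[0,1/2)$, the Sampling Policy with $m=\lceil K_0/\delta^2\rceil$ satisfies
$$G\ge\max\{G^*/C,\ (1-\gamma)G^*-CM\}-C.$$

*Proof.* Since $c(K)\to1$, we can choose $K_0\ge200$ so that $c(K)\ge1-\gamma/2$ for $K\ge K_0$. Here $K=m\delta^2\in[K_0,K_0+1]$. Theorem 9 with $\eta=1/m$ gives
$$G^*\le(1+3K)\log N_{1/m}+1.$$
Theorem 9 with $\eta=6\delta^2/\gamma$, followed by Lemma 1(b), gives
$$G^*\le(1+\gamma/2)\big(\log N_{1/m}+M\log(6K/\gamma)\big)+1.$$
Combine each of these with Theorem 11, using $(1-\gamma/2)/(1+\gamma/2)\ge1-\gamma$. □

## 6 THE OPTIMAL RATE FOR IID PROCESSING TIMES

Now let each job take an independent time with an arbitrary distribution $F$ on $(0,\infty)$. This time is independent of the point, the root and the errors, and it is revealed only on completion. A restarted job draws a new time. Let $G_F(T)$ be the optimal gain among policies that know $F$ and may restart jobs. Define
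$$\Psi=\sup_{t>0}\frac{\log(1+\delta^2nF(t))}t\in(0,\infty].$$

**Theorem 13** There is an absolute constant $c>0$ such that, for all $F$, $n$ and $\varepsilon\in[0,1/2)$,
$$c\,\Psi\le\liminf_{T\to\infty}\frac{G_F(T)}T\le\limsup_{T\to\infty}\frac{G_F(T)}T\le8\Psi.$$
If $F$ has a nondecreasing hazard rate, the Sampling Policy with $m=\lceil200/\delta^2\rceil$ attains the lower bound without knowing $F$. If in addition $\varepsilon=0$, the Uniform Policy gains at least $G_F(T)/(2\log2)$ for every $T$.

*Proof.* For the lower bound, divide time into slots of length $t$ with $F(t)>0$. Hold answers until the end of each slot, and restart unfinished jobs there. This realizes the random timetable in the proof of Theorem 6, with $q=F(t)$. Run the Sampling Policy on it with $m=\lceil200/\delta^2\rceil$, and put $\eta=1/m\ge\delta^2/201$.

Let $B\sim\mathrm{Bin}(n,q)$ and $B'\sim\mathrm{Bin}(n-1,q)$. Then
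$$\frac d{dq}\mathbb E\log(1+\eta B)=n\,\mathbb E\log\Big(1+\frac\eta{1+\eta B'}\Big)\ge\mathbb E\frac{n\eta}{1+\eta+\eta B'}\ge\frac{n\eta}{2+\eta nq}.$$
Integrating gives
$$\mathbb E\log(1+\eta B)\ge\log(1+\eta nq/2)\ge\tfrac1{402}\log(1+\delta^2nq).$$
Now apply (7) and Theorem 11, and take the supremum over $t$.

For the upper bound, assume that $\Psi<\infty$ and put $b=\delta^2n$. By the definition of $\Psi$,
$$F(t)\le\tilde F(t):=\min\{1,(e^{\Psi t}-1)/b\}.$$
Times with law $\tilde F$ are stochastically smaller than times with law $F$. A policy can simulate the latter by withholding answers and idling, so $G_F\le G_{\tilde F}$.

The law $\tilde F$ has an increasing density on its support, and hence a nondecreasing hazard rate. We may therefore use the timetable (1). It is the law of $\Psi^{-1}\log(1+b\xi)$ for uniform $\xi$, so its Laplace transform $\varphi$ satisfies
$$\varphi(2\Psi)=\int_0^1(1+bx)^{-2}dx=\frac1{1+b}.$$

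Expanding (2) shows that $N_\eta$ counts, with weight $\eta^j$, the sequences $(i_1,k_1),\dots,(i_j,k_j)$ for which $D_{i_j}^{k_j}\circ\dots\circ D_{i_1}^{k_1}(0)\le T$. By the strong Markov property, this time is a sum of $k_1+\dots+k_j$ independent variables with law $\tilde F$. Markov's inequality gives
$$\mathbb EN_{\delta^2}\le e^{\theta T}\sum_{j\ge0}\Big(\frac{b\,\varphi(\theta)}{1-\varphi(\theta)}\Big)^j,$$
and the series converges for every $\theta>2\Psi$. Theorem 9 with $\eta=\delta^2$ gives $G_{\tilde F}(T)\le4\log\mathbb EN_{\delta^2}+1$, which proves the upper bound.

Finally, if $F$ itself has a nondecreasing hazard rate, then $G_F(T)\le\mathbb EG^*$ for the timetable (1). Apply Theorems 9 and 11 with $\eta=1/m$, or Theorem 5, to each realization. This gives the last two claims, after decreasing $c$ if necessary. □

For a deterministic time $t_0$ we have $\Psi=\log(1+\delta^2n)/t_0$, and for exponential times of rate $\lambda$ we have $\Psi=\delta^2n\lambda$. Between these cases, if $F(t)$ has order $t^k$ near zero with $k\ge1$, then $\Psi$ has order $(\delta^2n)^{1/k}$ for large $\delta^2n$. Any positive minimum evaluation time $t_0$ forces $\Psi\le\log(1+\delta^2n)/t_0$. Thus the speedup from many cores is governed by the left tail of the evaluation time, and up to constants the effect of noise is to replace $n$ by $\delta^2n$.

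## REFERENCES

Ambainis, A., S. A. Bloch, and D. L. Schweizer. 2002. "Delayed binary search, or playing twenty questions with a procrastinator". *Algorithmica* 32.

Ben-Or, M., and A. Hassidim. 2008. "The Bayesian learner is optimal for noisy binary search (and pretty good for quantum as well)". In *Proceedings of the 49th IEEE Symposium on Foundations of Computer Science*. arXiv:quant-ph/0703231.

Bouthat, L., P.-A. Luneau, and P. Petitclerc. 2026. "Convergence analysis of the random bisection method". arXiv:2603.20483.

Cicalese, F., and U. Vaccaro. 2000. "Coping with delays and time-outs in binary search procedures". In *Algorithms and Computation (ISAAC 2000)*. Springer.

Eriksen, O., and J. Staunstrup. 1983. "Concurrent algorithms for root searching". *Acta Informatica* 18.

Horstein, M. 1963. "Sequential transmission using noiseless feedback". *IEEE Transactions on Information Theory* 9 (3): 136–143.

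Ibragimov, I. A., and R. Z. Has'minskii. 1981. *Statistical Estimation: Asymptotic Theory*. Springer.

Kandasamy, K., A. Krishnamurthy, J. Schneider, and B. Póczos. 2017. "Asynchronous parallel Bayesian optimisation via Thompson sampling". arXiv:1705.09236.

Kung, H. T. 1976. "Synchronized and asynchronous parallel algorithms for multiprocessors". In *Algorithms and Complexity: New Directions and Recent Results*, edited by J. F. Traub. Academic Press.

Pallone, S., P. I. Frazier, and S. G. Henderson. 2014. "Multisection: Parallelized bisection". In *Proceedings of the 2014 Winter Simulation Conference*.

Shayevitz, O., and M. Feder. 2011. "Optimal feedback communication via posterior matching". *IEEE Transactions on Information Theory* 57 (3): 1186–1222.

Thompson, W. R. 1933. "On the likelihood that one unknown probability exceeds another in view of the evidence of two samples". *Biometrika* 25: 285–294.

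Tyurin, A. 2024. "Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics". arXiv:2408.04929.

Tyurin, A., and P. Richtárik. 2023. "Optimal time complexities of parallel stochastic optimization methods under a fixed computation model". arXiv:2305.12387.

Waeber, R., P. I. Frazier, and S. G. Henderson. 2013. "Bisection search with noisy responses". *SIAM Journal on Control and Optimization* 51 (3): 2261–2279.
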